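# How Much Best-of-N Regret Can a Shortlist Recover When the Candidates Are Correlated?

Claude

*Autonomous unpublished manuscript*

## Abstract

Similar responses receive similar rewards, so the top-scoring candidates of a draw may be near-copies of the Best-of-N pick. What share of the regret can a shortlist of given width be sure to recover? We determine it, as $N\to\infty$, when the proxy and the gold are Gaussian linear heads at correlation $\rho$ on arbitrary candidate features. At width $N^\alpha$ the best guaranteed share is $(\sqrt v-\rho)/(1-\rho)$, where $v\ge\alpha$ solves $\mathrm{kl}(\alpha\,\|\,v)=\log\frac1{1-\rho^2}$ and $\mathrm{kl}$ is the binary relative entropy. One rule attains it for every feature set: perturb the proxy head at random and list the resulting picks. Random points on a sphere show that no rule guarantees more. For $\rho>0$ the value is strictly below what independent candidates allow. The top-k list and the threshold shortlist guarantee a vanishing share at every $\alpha<1$. The proof rests on a dimension-free entropy inequality for a Gaussian conditioned on a convex cone. At every finite width $k\ge2$, a share of order $\log k/\log N$ is recoverable.

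## 1 Introduction

A second stage that chooses within a shortlist gains at most what a gold oracle would gain on that list. Anonymous (2027) calls this gain the *oracle ceiling*, and its ratio to Best-of-N regret the *recoverable share*. At a budget of 64, that study measures median shares of 10.4, 52.0 and 87.7 per cent at expected widths one, four and sixteen. Its certificate bounds the ceiling from above. It leaves open how wide a list must be to make the ceiling large, and which candidates the list should hold.

One of its measurements shows why these questions are difficult. On GSM8K, about four shortlisted responses carry only 1.38 distinct answers, against 2.43 for as many random ones. A reward model that misjudges one response tends to misjudge similar responses with it. A model in which candidates have independent errors cannot express this.

We let the similarity between candidates be arbitrary. Each candidate is a feature vector, and the proxy and the gold are correlated Gaussian linear heads. The features may form duplicates, clusters, trees or manifolds in any dimension. We then ask for the largest share that can be guaranteed over all of these geometries.

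**Contributions.**

- **The width law.** We find the worst-case recoverable share at every polynomial width and every $\rho\in[0,1)$, with an explicit shortlist that attains it and a matching converse (Theorem 3.1). The law also certifies the admission loss, the part of the regret that a shortlist cannot recover.
- **What the usual shortlists guarantee.** Every list cut from the top of the proxy order can recover as little as $O(k/N)$ (Proposition 4.2). A suitable list always recovers $\Omega(\log k/\log N)$, from $k=2$ upwards (Theorem 4.3).
- **An inequality for convex cones.** When Brownian motion is conditioned to end in a convex cone, the reciprocal of its rate of information gain is concave in time (Theorem 5.1). This reduces all feature geometries to a one-parameter family.

## 2 Related Work and Positioning

**Shortlists and second stages.** Concomitant laws (Nagaraja & David, 1994) and ordinal optimisation (Ho et al., 1992; Chin et al., 2019) describe the top $k$ candidates under independent scoring errors. For independent Gaussian pairs the pick retains a fraction $\rho$ of the gold maximum (Landesberg, 2026). Huang et al. (2025) and Di et al. (2026) bound regret through reward error and coverage, and Dughmi et al. (2026) verify adaptively under a monotone score. Kleinberg & Raghu (2018) and Mehta et al. (2020) approximate the best subset of independent candidates. We compare the best subset with the whole draw, under any covariance between candidates.

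**Gaussian maxima.** At $\rho=0$ our question is how much of the expected maximum of a Gaussian process survives on $k$ of its $N$ points. Sudakov minoration answers that case up to a constant factor. De et al. (2024) approximate a Gaussian maximum on few points by adding offsets, which a shortlist cannot do. Neither result involves a proxy. A constant-factor bound would also not suffice here, because the share subtracts the value of the pick. We know of no earlier determination of the worst case for $\rho>0$.

**Borrowed ideas.** Listing the maximisers of randomly perturbed scores is the principle of batch Thompson sampling (Kandasamy et al., 2018). Panigrahy (2006) perturbs a nearest-neighbour query and bounds the number of perturbations by an entropy. That a sample of size about $e^{\mathrm{KL}}$ can simulate another law is due to Harsha et al. (2010) and Chatterjee & Diaconis (2018). The identities of Section A.2 belong to the Föllmer process (Föllmer, 1985) and stochastic localisation (Eldan, 2013). Toscani (2015) proves that the reciprocal Fisher information of a log-concave density is concave along the heat flow. Theorem 5.1 starts from a counterpart for Fisher information relative to the Gaussian, which uses the scale invariance of cones. Our converse uses the random spherical codes of rate–distortion theory (Sakrison, 1968).

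## 3 The Width Law and the Shortlist That Attains It

**Setup.** A draw holds $N$ candidates with features $x_1,\dots,x_N\in\mathbb R^d$, not all equal. Fix $\rho\in[0,1)$ and put $\sigma=\sqrt{1-\rho^2}$. With independent standard Gaussian vectors $\widehat\theta$ and $\zeta$, the proxy and gold rewards are

$$
\widehat R_i=\langle\widehat\theta,x_i\rangle,\qquad R^\star_i=\langle\theta^\star,x_i\rangle,\qquad \theta^\star=\rho\,\widehat\theta+\sigma\zeta .
$$

Each reward vector has the Gram matrix of the features as its covariance, so every covariance matrix occurs. Orthonormal features give independent candidates. Expectations are over the heads and any randomness of the rule, and logarithms are natural.

Let $\pi(\theta)$ be the first index maximising $\langle\theta,x_i\rangle$, and let $w=\mathbb E\max_iR^\star_i>0$. If $h$ is standard Gaussian and jointly Gaussian with $\theta^\star$, with cross-covariance $rI$, then $\mathbb E[\theta^\star\mid h]=rh$. Hence

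$$
\mathbb E\,R^\star_{\pi(h)}=r\,w. \tag{1}
$$

The Best-of-N pick $\pi(\widehat\theta)$ therefore has value $\rho w$ and regret $(1-\rho)w$.

A *shortlist of width $k$* is a non-empty set $L$ of candidates with $\mathbb E|L|\le k$, chosen from the features, $\widehat\theta$ and independent randomness. Its admission loss is $w-\mathbb E\max_{i\in L}R_i^\star$, and its recoverable share is

$$
\mathcal S(L)=\frac{\mathbb E\max_{i\in L}R^\star_i-\rho w}{(1-\rho)\,w}.
$$

**The perturbed shortlist.** For $\alpha\in(0,1)$, let $v\in[\alpha,1)$ be the unique solution of

$$
\mathrm{kl}(\alpha\,\|\,v):=\alpha\log\frac\alpha v+(1-\alpha)\log\frac{1-\alpha}{1-v}=\log\frac1{1-\rho^2}. \tag{2}
$$

Put $a=\rho(1-\alpha)\sqrt v/(v-\alpha)$ when $\rho>0$, and $a=0$ when $\rho=0$. Lemma A.3 shows that $a<1$. With fresh standard Gaussian vectors $\xi_j$, the *perturbed shortlist* is

$$
L_{\rm pert}=\{\pi(\widehat\theta)\}\cup\Big\{\pi\big(a\widehat\theta+\sqrt{1-a^2}\,\xi_j\big):1\le j\le k-1\Big\}.
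$$

It can be sampled from the proxy scores and the Gram matrix, and $a$ does not depend on the features. Thompson sampling would take $a=\rho$, whereas here $a>\rho$ whenever $\rho>0$.

**Theorem 3.1 (Width law).** *Fix $\alpha\in(0,1)$ and $\rho\in[0,1)$, and let*

$$
W(\alpha,\rho)=\frac{\sqrt v-\rho}{1-\rho}.
$$

*There is a constant $C=C(\alpha,\rho)$ such that the following hold for every $N\ge3$, with $k=\lceil N^\alpha\rceil$ and $\varepsilon_N=C\sqrt{\log\log N/\log N}$.*

*(a) For every feature set in every dimension, $\mathcal S(L_{\rm pert})\ge W(\alpha,\rho)-\varepsilon_N$.*

*(b) For some feature set, every shortlist of width $k$ has $\mathcal S(L)\le W(\alpha,\rho)+\varepsilon_N$.*

Part (a) holds for each realisation of the features. It therefore also holds when a policy generates them independently of the heads and the share is a ratio of averaged moments. For $\rho>0$, the features in part (b) are i.i.d. points on a sphere of dimension $\Theta(\log N)$, so i.i.d. generation does not improve the worst case.

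**A certificate for the admission loss.** The guarantee extends to proxies that are better in some directions than in others.

**Corollary 3.2 (Admission certificate).** *Let $(\widehat R,R^\star)$ be any centred jointly Gaussian pair of reward vectors with $\mathrm{Cov}(R^\star\mid\widehat R)\preceq(1-\rho^2)\,\mathrm{Cov}(R^\star)$. Some list of at most $\lceil N^\alpha\rceil$ candidates, chosen from $\widehat R$ and independent randomness, has admission loss at most $(1-\sqrt v+\varepsilon_N)\,\mathbb E\max_iR_i^\star$.*

## 4 How Much Regret Does Each Width Leave Recoverable?

**The shape of the law.** Table 1 evaluates $W$, and the next statement describes its two ends.

**Corollary 4.1.** *Always $W(\alpha,\rho)\ge\alpha$, and $W(\alpha,0)=\sqrt\alpha$. For fixed $\rho>0$,*

$$
W\sim\frac{1+\rho}{2\rho}\,\alpha\log\frac1\alpha\quad(\alpha\to0),\qquad
\log\frac1{1-W}\sim\frac{1}{1-\alpha}\log\frac1{1-\rho^2}\quad(\alpha\to1).
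$$

Table 1: **The guaranteed share lies well below the share for independent candidates.** Recoverable share at width $N^\alpha$ as $N\to\infty$, in per cent of regret. The first four rows are $W(\alpha,\rho)$.

| | $\alpha=0.1$ | $0.25$ | $0.5$ | $0.75$ |
|---|---|---|---|---|
| $\rho=0$ | 31.6 | 50.0 | 70.7 | 86.6 |
| $\rho=0.3$ | 32.2 | 54.1 | 77.3 | 92.8 |
| $\rho=0.6$ | 34.7 | 60.3 | 85.1 | 97.6 |
| $\rho=0.9$ | 42.6 | 73.4 | 95.4 | 99.9 |
| Independent candidates, $\rho=0.6$ | 55.5 | 79.9 | 97.5 | 100 |

**Independent candidates are not the worst case.** Take orthonormal features. To first order, the top $j$ proxy scores are at least $\sqrt{2\log(N/j)}$, and the largest of the corresponding coordinates of $\zeta$ is $\sqrt{2\log j}$. The top-$N^\alpha$ list thus retains a fraction $\rho\sqrt{1-\alpha}+\sigma\sqrt\alpha$ of $w$ for $\alpha\le1-\rho^2$, and all of it beyond. In the first range, the square $v'$ of this fraction solves

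$$
-2\log\Big(\sqrt{\alpha v'}+\sqrt{(1-\alpha)(1-v')}\Big)=\log\frac1{1-\rho^2}.
$$

This is Equation (2) with the Rényi divergence of order $1/2$ in place of relative entropy. That divergence is strictly smaller, so $v<v'$ for $\rho>0$. With correlated candidates, no exponent $\alpha<1$ guarantees full recovery.

**The usual shortlists have no such guarantee.** Anonymous (2027) compares threshold shortlists, top-k lists, the runners-up rule and random subsets. The first three return a member of a top set of the proxy order.

**Proposition 4.2.** *If the features are the vertices of a regular $N$-gon, every shortlist of width $k$ that is a top set of the proxy order has*

$$
\mathcal S(L)\le4\pi\sqrt{\frac{1+\rho}{1-\rho}}\;\frac kN .
$$

*If the features are orthonormal and $0<\alpha\le\rho^2$, the pick together with $\lceil N^\alpha\rceil-1$ uniformly chosen candidates has $\mathcal S(L)\to0$.*

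**Every finite width.** The error term of Theorem 3.1 decays slowly. A weaker guarantee holds with no error term, for any proxy scores and any Gaussian residual.

**Theorem 4.3 (Finite widths).** *Let $m\in\mathbb R^N$, let $Z$ be a centred Gaussian vector in $\mathbb R^N$, and let $2\le k\le N$. Put $\beta=\log k/(4\log N)$. There is a random set $L$ of at most $k$ indices, independent of $Z$, such that*

$$
\mathbb E\max_{i\in L}(m_i+Z_i)-\max_im_i\;\ge\;\frac1{200}\Big(\mathbb E\max_{i\le N}\big(m_i+\sqrt\beta\,Z_i\big)-\max_im_i\Big).
$$

*In the setup of Section 3, every feature set therefore has a shortlist of width $k$ with $\mathcal S(L)\ge\log k/(800\log N)$.*

Up to a constant, $k$ gold calls are thus worth at least as much as rescoring all $N$ candidates with a model that explains a fraction $\beta$ of the residual covariance. We have not optimised the constants.

## 5 The Information in a Convex Cone

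Consider an auxiliary head that has correlation $a$ with $\widehat\theta$ and correlation $b$ with $\zeta$. By Equation (1), its pick $V$ has value $(\rho a+\sigma b)w$. A shortlist cannot compute $V$, because it does not see $\zeta$. The perturbed picks, however, are samples from the law of $V$ given $\widehat\theta$. They do as well as $V$ once $\log k$ exceeds the information that $\zeta$ adds about $V$.

To bound that information, view the auxiliary head as the endpoint of a standard Brownian motion $(B_q)_{0\le q\le1}$ in $\mathbb R^d$. The proxy reveals $B_{a^2}$, and $\zeta$ then reveals $B_{a^2+b^2}$. The event $V=i$ says that $B_1$ lies in a convex cone. For a set $\mathcal C$ with $p=\Pr(B_1\in\mathcal C)>0$, define

$$
D(q)=\mathrm{KL}\big(\mathrm{Law}(B_q\mid B_1\in\mathcal C)\,\big\|\,\mathrm{Law}(B_q)\big),\qquad 0\le q<1.
$$

**Theorem 5.1 (Cone inequality).** *Let $\mathcal C$ be a closed convex cone with apex at the origin and $p\in(0,1)$. Then $1/D'$ is positive, non-increasing and concave on $[0,1)$. Suppose that $\alpha\in(0,1)$ and $0\le q_0<q_1<1$ satisfy*

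$$
1-cq_1\ge(1-cq_0)(1-c)^\alpha\qquad\text{for all }c\in(0,1). \tag{3}
$$

*Then $D(q_1)-D(q_0)\le\alpha\log(1/p)$.*

The cone containing $B_1$ is unlikely to have probability much below $1/N$, so condition (3) makes about $N^\alpha$ samples enough. It remains to choose $(q_0,q_1)=(a^2,a^2+b^2)$ subject to (3) with $\rho a+\sigma b$ as large as possible. This gives $\sqrt v$. The value of $c$ at which (3) is tight then fixes the dimension of the sphere in the converse. Section A gives all proofs.

## 6 Conclusion

For Gaussian reward heads, one relative-entropy equation determines how much Best-of-N regret a shortlist can be guaranteed to recover, whatever the similarity between candidates. Picks under perturbed heads attain the guarantee, and top sets of the proxy order do not. The law averages over the heads and concerns lists fixed before any gold reward is seen. It is exact only as $N\to\infty$, so Table 1 is not a prediction for a budget of 64. We have not tested the perturbed shortlist on logged pools.

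## A Proofs

### A.1 Standard facts and a sampling lemma

We use three published facts.

- **(F1)** Convolutions of log-concave functions, and affine images of log-concave laws, are log-concave (Prékopa, 1973).
- **(F2)** Under a standard Gaussian conditioned on a convex set of positive measure, every 1-Lipschitz $F$ has $\mathrm{Var}\,F\le1$ and $\Pr(|F-\mathbb EF|>t)\le2e^{-t^2/2}$. This follows from Gaussian concentration and the contraction theorem of Caffarelli (2000).
- **(F3)** A real log-concave random variable is at least its mean with probability at least $1/e$ (Grünbaum's inequality; see Lovász & Vempala, 2007).

**Lemma A.1 (Sampling).** *Let $P,Q$ be laws on a finite set, let $f\ge0$ and $K>0$, and draw $I_1,\dots,I_n$ independently from $Q$. Then*

$$
\mathbb E\max_{j\le n}f_{I_j}\ge(1-e^{-n/K})\sum_iP_if_i\,\mathbf 1\{P_i\le KQ_i\}.
$$

*Proof.* Let $A_t=\{i:f_i>t,\ P_i\le KQ_i\}$, so that $Q(A_t)\ge P(A_t)/K$. By concavity of $s\mapsto1-e^{-ns/K}$ on $[0,1]$,

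$$
\Pr\big(\max_jf_{I_j}>t\big)\ge1-e^{-nP(A_t)/K}\ge(1-e^{-n/K})P(A_t).
$$

Integrate over $t\ge0$. ∎

### A.2 The cone inequality

Let $\mathcal C$ be closed and convex with $p\in(0,1)$, and put $\ell=\log(1/p)$. For $0\le q<1$ and a standard Gaussian vector $g$, define

$$
u(q,y)=\Pr\big(y+\sqrt{1-q}\,g\in\mathcal C\big)\in(0,1),\qquad\varphi=\log u,\qquad H=-\nabla_y^2\varphi .
$$

By (F1), $H\succeq0$. Write $\mathbb E_qF$ for the mean of $F(q,B_q)$ given $B_1\in\mathcal C$. Then $\mathbb E_qF=p^{-1}\mathbb E[(uF)(q,B_q)]$ and $D(q)=\mathbb E_q\varphi+\ell$.

The function $u$ is smooth and solves $\partial_qu+\frac12\Delta u=0$. Hence

$$
\partial_q\varphi+\tfrac12\Delta\varphi+\tfrac12|\nabla\varphi|^2=0, \tag{4}
$$

and

$$
\frac{d}{dq}\mathbb E_qF=\mathbb E_q\mathcal LF,\qquad\mathcal L=\partial_q+\tfrac12\Delta+\nabla\varphi\cdot\nabla. \tag{5}
$$

We apply (5) only to polynomials in $\varphi$ and its spatial derivatives, for which differentiation under the integral is valid. Indeed, $\mathcal C$ contains a ball, so $-\varphi=O(1+|y|^2)$ locally uniformly in $q<1$. Up to powers of $1-q$, the spatial derivatives of $\varphi$ are polynomials in the moments of $g$ conditioned on an event of probability $u$. These moments are bounded by polynomials in $\log(1/u)$. All derivatives of $\varphi$ therefore grow at most polynomially in $y$, those in $q$ by (4).

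Equation (4) and its first two spatial derivatives give

$$
\mathcal L\varphi=\tfrac12|\nabla\varphi|^2,\qquad\mathcal L\nabla\varphi=0,\qquad\mathcal LH=H^2.
$$

Put $J(q)=\mathbb E_q|\nabla\varphi|^2$ and $h_r(q)=\mathbb E_q\mathrm{Tr}\,H^r$. Applying $\mathcal L(F^2)=2F\mathcal LF+|\nabla F|^2$ to the entries of $\nabla\varphi$ and $H$, we obtain

$$
D'=\tfrac12J,\qquad J'=h_2,\qquad h_1'=h_2,\qquad h_2'\ge2h_3. \tag{6}
$$

**Lemma A.2.** *The function $D$ is convex, with $D(0)=0$ and $0\le D\le\ell$. Put $\tau=(1-q)^{-1/2}$. Given $B_1\in\mathcal C$, with probability at least $1-2e^{-t^2/2}$,*

$$
|\varphi(q,B_q)-\mathbb E_q\varphi|\le2\tau t\sqrt\ell+\tau^2(t^2+1).
$$

*Proof.* Convexity follows from $D''=h_2/2\ge0$, and $D\le\ell$ from $\varphi\le0$.

Let $\mu$ be the mean of $g$ conditioned on an event of probability $u$. Jensen's inequality for $e^{\langle\mu,g\rangle}$ gives $e^{|\mu|^2}\le e^{|\mu|^2/2}/u$, so $|\mu|^2\le2\log(1/u)$. For the event defining $u(q,y)$ we have $\nabla\varphi=\tau\mu$. Thus $|\nabla\varphi|^2\le-2\tau^2\varphi$, and $\sqrt{-\varphi}$ is $\tau$-Lipschitz in $y$.

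Write $B_q=qB_1+\sqrt{q(1-q)}\,g$ with $g$ independent of $B_1$. This is a 1-Lipschitz function of $(B_1,g)$, and the conditioning restricts that pair to a convex set. By (F2), $F=\sqrt{-\varphi(q,B_q)}$ has conditional variance at most $\tau^2$ and lies within $\tau t$ of its mean with the stated probability. Its second moment is $\ell-D(q)\le\ell$. Now use

$$
|F^2-\mathbb EF^2|\le|F-\mathbb EF|\big(|F-\mathbb EF|+2\,\mathbb EF\big)+\mathrm{Var}\,F. \qquad∎
$$

*Proof of Theorem 5.1.* *Scale invariance.* By (6), $J-h_1$ is constant in $q$. By (4), its value at $q=0$ is $-2\partial_q\varphi(0,0)$. For a cone, $u(q,0)=p$ for every $q$, so this value is zero and $J=h_1$.

*Concavity.* A convex cone other than $\mathbb R^d$ lies in a half-space through the origin, so its Gaussian barycentre is non-zero and $J(0)>0$. By (6), $J$ is non-decreasing. Since $H\succeq0$, Cauchy–Schwarz over its eigenvalues gives $h_2^2\le h_1h_3$. Therefore

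$$
JJ''\ge2h_1h_3\ge2h_2^2=2(J')^2,
$$

which says that $1/D'=2/J$ is concave.

*Comparison with a secant.* Let $A$ be the affine function that agrees with $1/D'$ at $q_0$ and $q_1$. Let $I=[q_0,q_1]$ and $I^c=[0,1)\setminus I$. Concavity gives $0<A\le1/D'$ on $I$ and $A\ge1/D'>0$ on $I^c$. Since $A$ is non-increasing, it is a positive multiple of $1-cq$ for some $c\in[0,1]$. The case $c=1$ is impossible, because $\int_{q_1}^11/A\le\int_{q_1}^1D'\le\ell$.

Taking logarithms in (3), and letting $c\downarrow0$ if needed, gives $\int_I1/A\le\alpha\int_0^11/A$. Hence

$$
\int_ID'\le\int_I\frac1A\le\frac\alpha{1-\alpha}\int_{I^c}\frac1A\le\frac\alpha{1-\alpha}\int_{I^c}D'.
$$

Rearranging yields $\int_ID'\le\alpha\int_0^1D'\le\alpha\ell$. ∎

### A.3 The parameters

**Lemma A.3.** *With $a$ as in Section 3, there is $b>0$ such that $a^2+b^2<1$, $\rho a+\sigma b=\sqrt v$, and (3) holds for $q_0=a^2$ and $q_1=a^2+b^2$. If $\rho>0$, then $z_*=\frac{\alpha(1-v)}{(1-\alpha)v}$ lies in $(0,1)$ and*

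$$
1-\sigma^2z_*^\alpha=v(1-z_*). \tag{7}
$$

*Proof.* Let $\psi(c)=c/(1-(1-c)^\alpha)$ on $(0,1]$. Condition (3) is equivalent to

$$
G(c):=a^2c+b^2\psi(c)\le1\qquad\text{for }c\in(0,1).
$$

If $\rho=0$, then $v=\alpha$ and $a=0$. Take $b=\sqrt\alpha$ and use $1-(1-c)^\alpha\ge\alpha c$.

Suppose that $\rho>0$, so that $v>\alpha$ and $z_*\in(0,1)$. The weighted AM–GM inequality and (2) give, for $z\ge0$,

$$
1-v+vz\ge\Big(\frac{1-v}{1-\alpha}\Big)^{1-\alpha}\Big(\frac{vz}\alpha\Big)^\alpha=\sigma^2z^\alpha,
$$

with equality at $z_*$. This proves (7). With $c=1-z$, the inequality reads

$$
\frac{\rho^2}c+\frac{\sigma^2}{\psi(c)}\ge v, \tag{8}
$$

with equality at $c_*=1-z_*=\frac{v-\alpha}{(1-\alpha)v}$. The definition of $a$ says that $a=\rho/(c_*\sqrt v)$. Set $b=\sigma/(\psi(c_*)\sqrt v)$. Equality in (8) gives $\rho a+\sigma b=\sqrt v$ and $G(c_*)=1$. The left side of (8) is stationary at $c_*$, which gives $G'(c_*)=0$.

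Finally, $\psi$ is strictly concave. With $z=1-c=e^{-2t}$,

$$
\psi''(c)=\frac{\alpha z^{\alpha-2}}{(1-z^\alpha)^3}\Big[(1+\alpha)(z^\alpha-z)-(1-\alpha)(1-z^{1+\alpha})\Big].
$$

The bracket equals $2z^{(1+\alpha)/2}\big[(1+\alpha)\sinh((1-\alpha)t)-(1-\alpha)\sinh((1+\alpha)t)\big]$. It is negative because $\sinh(s)/s$ increases. Thus $G\le1$ on $(0,1]$ with equality only at $c_*$, and in particular $a^2+b^2=G(1)<1$. ∎

### A.4 The perturbed shortlist attains the law

*Proof of Theorem 3.1(a).* Write $\lambda=\log N$. All constants depend on $(\alpha,\rho)$ only. Since $\mathcal S(L_{\rm pert})\ge0$, we may assume that $N$ is large.

Discard repeated features, keeping the first copy of each. The sets

$$
\mathcal C_i=\{\theta:\langle\theta,x_i\rangle\ge\langle\theta,x_j\rangle\text{ for all }j\}
$$

are closed convex cones that partition $\mathbb R^d$ up to null sets. Their Gaussian measures $p_i$ are below one, and we ignore those with $p_i=0$. Attach the subscript $i$ to the objects of Section A.2.

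*The auxiliary pick.* Take $b,q_0,q_1$ from Lemma A.3. For $\eta\in(0,1)$ to be chosen, put $b'=b\sqrt{1-\eta}$ and $q'=q_0+b'^2$. With a fresh standard Gaussian $\zeta'$, the vectors

$$
B_{q_0}=a\widehat\theta,\qquad B_{q'}=B_{q_0}+b'\zeta,\qquad B_1=B_{q'}+\sqrt{1-q'}\,\zeta'
$$

have the joint law of a Brownian motion at those times. Let $V=\pi(B_1)$. By (1),

$$
\mathbb ER^\star_V=(\rho a+\sigma b')w\ge(\sqrt v-\eta)w. \tag{9}
$$

Given $(\widehat\theta,\zeta)$, the index $V$ has law $P_i=u_i(q',B_{q'})$. The $k-1$ perturbed picks are independent with law $Q_i=u_i(q_0,B_{q_0})$.

*The likelihood ratio.* Put $K=(k-1)/\log\lambda$ and $\mathcal B=\{P_V>KQ_V\}$. Cones with $p_i<1/(N\lambda)$ have total measure at most $1/\lambda$. Fix any other cone, so that $\ell_i\le\lambda+\log\lambda$, and condition on $V=i$. The variable

$$
\log(P_i/Q_i)=\varphi_i(q',B_{q'})-\varphi_i(q_0,B_{q_0})
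$$

has mean $D_i(q')-D_i(q_0)$. By convexity of $D_i$ and Theorem 5.1, this mean is at most

$$
(1-\eta)\big(D_i(q_1)-D_i(q_0)\big)\le(1-\eta)\,\alpha\,(\lambda+\log\lambda).
$$

Apply Lemma A.2 at both times, with $t=\sqrt{2\log\lambda}$ and $\tau\le(1-q_1)^{-1/2}$. With conditional probability at least $1-4/\lambda$, the variable exceeds its mean by at most $C_1\sqrt{\lambda\log\lambda}$. Also $\log K\ge\alpha\lambda-\log(2\log\lambda)$. Choosing $\eta=C_2\sqrt{\log\lambda/\lambda}$ with $C_2$ large enough therefore gives $\Pr(\mathcal B)\le5/\lambda$.

*The value of the list.* Let $f_i=R_i^\star-\min_jR^\star_j\ge0$ and $M=\max_if_i$. Then $\mathbb EM=2w$, and $M$ is a $\delta$-Lipschitz function of $\theta^\star$, where $\delta$ is the diameter of the features. The two farthest features give $w\ge\delta/\sqrt{2\pi}$. By (F2), $\mathbb EM^2\le(4+2\pi)w^2\le16w^2$.

Apply Lemma A.1 given $(\widehat\theta,\zeta)$, take expectations, and use Cauchy–Schwarz on $\mathcal B$:

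$$
\mathbb E\max_{i\in L_{\rm pert}}f_i\ge\Big(1-\frac1\lambda\Big)\mathbb E[f_V\mathbf 1_{\mathcal B^c}]\ge\mathbb Ef_V-\frac{2w}\lambda-4w\sqrt{\frac5\lambda}.
$$

Adding $\mathbb E\min_jR_j^\star$ and using (9) gives

$$
\mathbb E\max_{i\in L_{\rm pert}}R^\star_i\ge\Big(\sqrt v-O\big(\sqrt{\log\lambda/\lambda}\big)\Big)w. \qquad∎
$$

### A.5 No shortlist does better

*Proof of Theorem 3.1(b).* Since $\mathcal S\le1$, we may again assume that $\lambda=\log N$ is large. If $\rho=0$, take orthonormal features. The list is independent of the gold, so its value is at most $\mathbb E\sqrt{2\log|L|}\le\sqrt{2\log k}$. The claim follows from the standard estimate $w=\sqrt{2\lambda}\,(1-O(\log\lambda/\lambda))$.

Let $\rho>0$. Put $n=\lceil2\lambda/\log(1/z_*)\rceil$ and $d=n+1$, and take the features on the unit sphere of $\mathbb R^d$.

*Every list has small value.* Condition on $\widehat\theta$ and $L$, and let $e_0=\widehat\theta/|\widehat\theta|$. Write each member as $x_i=s_ie_0+\sqrt{1-s_i^2}\,y_i$, with $y_i$ a unit vector orthogonal to $e_0$. Cauchy–Schwarz gives

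$$
(R_i^\star)^2\le\langle\theta^\star,e_0\rangle^2+\sigma^2\langle\zeta,y_i\rangle^2.
$$

Write $\zeta=|\zeta|U$, with $U$ uniform on the sphere and independent of $|\zeta|$. The variable $\langle U,y_i\rangle^2$ is $\mathrm{Beta}(1/2,n/2)$. It is stochastically smaller than $\mathrm{Beta}(1,n/2)$, whose tail at $t$ is $(1-t)^{n/2}$.

Thus $Y_i=-\frac n2\log(1-\langle U,y_i\rangle^2)$ satisfies $\Pr(Y_i>t)\le e^{-t}$. A union bound shows that $\max_{i\in L}Y_i$ has conditional mean at most $1+\log|L|$, hence unconditional mean at most $1+\log k$. By Jensen's inequality,

$$
\mathbb E\max_{i\in L}\langle\zeta,y_i\rangle^2\le d\big(1-(ek)^{-2/n}\big).
$$

Since $\mathbb E\langle\theta^\star,e_0\rangle^2=\rho^2d+\sigma^2$, we obtain

$$
\Big(\mathbb E\max_{i\in L}R_i^\star\Big)^2\le1+d\big(1-\sigma^2(ek)^{-2/n}\big)=d\big(1-\sigma^2z_*^\alpha+O(1/\lambda)\big). \tag{10}
$$

*Some draw has large value.* Draw the features independently and uniformly. A coordinate of a uniform point has density $\kappa_n(1-t^2)^{(n-2)/2}$, with $\kappa_n\ge1/2$ for $n\ge2$. It therefore exceeds $s\in(0,1)$ with probability at least

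$$
\frac12\int_s^1t(1-t^2)^{(n-2)/2}\,dt=\frac{(1-s^2)^{n/2}}{2n}.
$$

Choose $s$ so that the right side equals $(\log\lambda)/N$. Then $s^2=1-z_*+O(\log\lambda/\lambda)$. With probability at least $1-1/\lambda$, some feature has inner product at least $s$ with a given unit vector. Also $\mathbb E|\theta^\star|\ge\sqrt n$, because $\mathrm{Var}|\theta^\star|\le1$. On average over the features, and hence for some feature set,

$$
w\ge\sqrt n\,(s-2/\lambda). \tag{11}
$$

By (10), (11) and (7), every shortlist on that feature set satisfies

$$
\frac{\mathbb E\max_{i\in L}R_i^\star}w\le\sqrt{\frac{1-\sigma^2z_*^\alpha}{1-z_*}}+O\Big(\frac{\log\lambda}\lambda\Big)=\sqrt v+O\Big(\frac{\log\lambda}\lambda\Big). \qquad∎
$$

### A.6 Finite widths

*Proof of Theorem 4.3.* Assume that $m_1=\max_im_i$, and write $Z_i=\langle\zeta,x_i\rangle$ with $\zeta$ standard Gaussian. Put $B_\beta=\sqrt\beta\,\zeta$ and $B_1=B_\beta+\sqrt{1-\beta}\,\zeta'$. Let $V$ be the first maximiser of $m_i+\sqrt\beta\langle B_1,x_i\rangle$. Up to a null set, each event $V=i$ says that $B_1$ lies in a closed convex set.

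Let $p_i=\Pr(V=i)$, $P_i=\Pr(V=i\mid\zeta)$ and $Q_i=(p_i+1/N)/2$. The list consists of index 1 and $k-1$ independent samples from $Q$.

Put $\Gamma_i=m_i+Z_i-m_1-Z_1$, and let $\bar\Gamma_i=\mathbb E[\Gamma_i\mid V=i]$ when $p_i>0$. Since $\mathbb E[\zeta\mid B_1]=\sqrt\beta B_1$, the definition of $V$ gives

$$
\bar\Gamma_i\ge0,\qquad\sum_ip_i\bar\Gamma_i=\mathbb E\max_i(m_i+\sqrt\beta Z_i)-m_1.
$$

Condition on $V=i$. By (F1) and (F3), $\Gamma_i\ge\bar\Gamma_i$ with probability at least $1/e$.

By Lemma A.2, $\log(P_i/p_i)$ has conditional mean $D_i(\beta)\le\beta\log(1/p_i)$, and this is trivial if $p_i=1$. Its negative part has conditional mean $\mathbb E[(P_i/p_i)\log_+(p_i/P_i)]\le1/e$. Markov's inequality for the positive part shows that, with conditional probability at least $3/4$,

$$
P_i\le e^{4/e}p_i^{1-4\beta}\le5k\,p_i^{1-4\beta}N^{-4\beta}\le5k\max(p_i,1/N)\le10k\,Q_i.
$$

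Here we used $N^{4\beta}=k$ and $4\beta\le1$. Both events hold with conditional probability at least $1/e-1/4$.

Apply Lemma A.1 given $\zeta$, with $f_i=\max(\Gamma_i,0)$, $n=k-1$ and $K=10k$. Since $\Gamma_1=0$ and $n/K\ge1/20$,

$$
\mathbb E\max_{i\in L}\Gamma_i\ge(1-e^{-1/20})\Big(\frac1e-\frac14\Big)\sum_ip_i\bar\Gamma_i\ge\frac1{200}\sum_ip_i\bar\Gamma_i.
$$

For the last claim, condition on $\widehat\theta$ and take $m=\rho\widehat R$ and $Z_i=\sigma\langle\zeta,x_i\rangle$. The bracket in the theorem then has mean $(\sqrt{\rho^2+\beta\sigma^2}-\rho)w$. By concavity of the square root, this is at least $\beta(1-\rho)w$. ∎

### A.7 The remaining statements

*Proof of Corollary 3.2.* We may assume that the coordinates of $R^\star$ are not all identical. Write $R^\star_i=\langle\theta^\star,x_i\rangle$, with $\theta^\star$ standard Gaussian in dimension equal to the rank of $\mathrm{Cov}(R^\star)$. The hypothesis says that $\mu=\mathbb E[\theta^\star\mid\widehat R]$ has covariance $S\succeq\rho^2I$. With a fresh standard Gaussian $\xi$, set

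$$
\widehat\theta=\rho S^{-1}\mu+(I-\rho^2S^{-1})^{1/2}\xi,
$$

or $\widehat\theta=\xi$ if $\rho=0$. Then $\widehat\theta$ is standard Gaussian and has cross-covariance $\rho I$ with $\theta^\star$, so Theorem 3.1(a) applies. ∎

*Proof of Corollary 4.1.* For $\rho=0$, Equation (2) gives $v=\alpha$. For $\rho>0$, equality in (8) at $c_*\le1$, together with $\psi\le1/\alpha$, gives $v\ge\rho^2+\alpha\sigma^2$. Hence $\sqrt v\ge\rho+\alpha(1-\rho)$.

As $\alpha\to0$, $v$ stays bounded away from 0 and 1. Equation (2) becomes $\log\frac{\sigma^2}{1-v}=\alpha\log\frac1\alpha+O(\alpha)$. Thus $v-\rho^2\sim\sigma^2\alpha\log\frac1\alpha$, and division by $2\rho(1-\rho)$ gives the first limit.

As $\alpha\to1$, we have $v\to1$, and (2) gives $(1-\alpha)\log\frac1{1-v}\to\log\frac1{\sigma^2}$. The second limit follows from $1-W\sim(1-v)/(2(1-\rho))$. ∎

*Proof of Proposition 4.2.* Inscribe the polygon in the unit circle. A top set $L$ consists of consecutive vertices, so each member lies within $2\pi|L|/N$ of the pick. Its proxy score is no larger than the pick's, so its gold reward exceeds the pick's by at most $2\pi\sigma|\zeta||L|/N$. The ceiling is therefore at most $2\pi\sigma\,\mathbb E|\zeta|\,k/N$. Also $w\ge\cos(\pi/N)\,\mathbb E|\zeta|\ge\mathbb E|\zeta|/2$, which gives the first claim.

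For orthonormal features, the gold reward of the pick has mean $\rho w$ and variance at most one. The largest gold reward in the random subset has mean at most $\sqrt{2\alpha\log N}$ and variance at most one. The ceiling is thus at most $(\sqrt{2\alpha\log N}-\rho w)_++2$. This is $o(w)$, because $w\sim\sqrt{2\log N}$ and $\alpha\le\rho^2$. ∎
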